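\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,graphicx,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\cL}{\mathcal L}\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\W}{\mathbf W}
\newcommand{\M}{\mathbf M}\newcommand{\A}{\mathbf A}\newcommand{\J}{\mathbf J}
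\newcommand{\I}{\mathbf I}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}}
\newcommand{\done}{\hfill$\Box$}

\title{Optimal Communication for Robust Decentralized Learning,\\ With and Without Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a robust model over a network leads to a stochastic nonconvex-strongly-concave minimax problem whose data differ from node to node. For condition number $\kappa$ and mixing rate $p$, the Dec-FedTrack method of Ghiasvand, Reisizadeh, Alizadeh and Pedarsani finds an $\epsilon$-stationary point in $O(\kappa^3p^{-2}\epsilon^{-2})$ communication rounds. Under the same assumptions we give a gossip method that needs $O(\kappa^{1/2}p^{-1/2}\epsilon^{-2})$ rounds, with no logarithm in the leading term. With a factor $\log n$ more rounds, it uses the optimal $O(\kappa n^{-1}\epsilon^{-4})$ stochastic gradients on each of the $n$ nodes. We then determine what local updates can save. If each local objective differs from the average by a $\delta$-smooth function and $\mu$ is the modulus of strong concavity, then $O(D\min\{\delta/\mu,\sqrt{\delta/\mu}\}\epsilon^{-2})$ rounds suffice on a graph of diameter $D$. A lower bound for zero-respecting methods with unlimited local computation shows that both communication bounds are optimal in the worst case.
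\end{abstract}

\section{Introduction}
Many learning systems keep their data on the devices that produced it. When no server is available, these devices train a common model by exchanging messages with their neighbors in a graph. The exchanges are usually the most expensive part of training, so federated methods let each device do a good deal of work between two of them.

Two further demands complicate the picture. The model should withstand adversarial perturbations, which turns training into a minimax problem. The method should also tolerate devices whose data distributions disagree. Ghiasvand et al.~\cite{source} meet both demands with Dec-FedTrack, which combines local descent-ascent steps with gradient tracking. In the nonconvex-strongly-concave (NC-SC) case, their main theorem gives $T$ rounds with $K$ stochastic first-order oracle (SFO) calls per node and round, where
\begin{equation}\label{eq:source}
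T=O\Big(\frac{\kappa^3\ell\mathcal H_0}{p^2\epsilon^2}\Big),\qquad
TK=O\Big(\frac{\kappa^3\ell\mathcal H_0\sigma^2}{p^2\epsilon^4}\Big(1+\frac{\kappa^2}{np}\Big)\Big).
\end{equation}
Here $\ell$ is the smoothness constant, $\sigma^2$ is the gradient variance, and $\mathcal H_0$ is an initial potential that is at least the primal gap $\Delta$. We ask how many rounds are really needed, and when local updates reduce that number.

\medskip\noindent\textbf{Contributions.}
We propose Dec-AccProx, an accelerated proximal method with a gossip version and a local version. In leading order our results are as follows.
\begin{itemize}
\item Under the assumptions of \cite{source}, the gossip version takes $O(\sqrt{\kappa/p}\,\ell\Delta/\epsilon^2)$ rounds and $O(\kappa\ell\Delta\sigma^2/\epsilon^4)$ SFO calls per node. For any $m\le n$, the second bound can be divided by $m$ if the first is multiplied by $\log(2m)$ (Theorem~\ref{thm:gossip}). The key step is a change of variables that turns the network problem into a single saddle problem of the same conditioning.
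\item With heterogeneity $\delta$, the local version takes $O(D\min\{\delta/\mu,\sqrt{\delta/\mu}\}\ell\Delta/\epsilon^2)$ rounds and a near-optimal total number of samples (Theorem~\ref{thm:local}).
\item We prove a matching lower bound for every $\delta$ (Theorem~\ref{thm:lower}). To our knowledge these are the first tight communication bounds for decentralized NC-SC problems, and the dependence on $\delta$ is new even when a server is present.
\end{itemize}

\section{Related Work}
\subsection{Federated Learning with Heterogeneous Data}
DANE~\cite{dane} and SCAFFOLD~\cite{scaffold} add a linear correction to each local objective, and they benefit when the local Hessians are $\delta$-close to their mean. For strongly convex minimization the optimal number of rounds scales as $\sqrt{\delta/\mu}$ \cite{as15,sliding}. For nonconvex minimization it scales as $\delta\Delta/\epsilon^2$, which is attained with one client making the local updates~\cite{patel}. Our local version borrows both the correction and the single working client.

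\subsection{Decentralized Minimization}
Scaman et al.~\cite{scaman} obtained the factor $p^{-1/2}$ by Chebyshev gossip and the factor $D$ by spanning trees. Kovalev et al.~\cite{opapc} reached the optimal strongly convex rate with primal gradients and no extra logarithm. Lu and De Sa~\cite{lu} treat the stochastic nonconvex case. The lower bounds in \cite{as15,scaman,lu} distribute the links of a chain between separate groups of nodes, and so does ours.

\subsection{Centralized Minimax Optimization}
On one machine, the deterministic NC-SC complexity is $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ \cite{ljj,zhang21,li21}. SAPD+~\cite{sapd} uses $O(\kappa\epsilon^{-4})$ stochastic gradients, which was recently shown to be necessary \cite{zwy,zhou,wu}. Wu et al.~\cite{wu} attain both terms up to logarithms. Our outer loop, with coarse proximal steps and one final refinement, follows \cite{sapd,wu}. That a constant error reduction per warm-started subproblem is enough appears in Pan et al.~\cite{pan}. Our inner loop adapts the Monteiro--Svaiter scheme~\cite{ms}; see \cite{foam,sliding} for related uses. The innermost solver is the recursive regularization of \cite{az,rain}.

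\subsection{Decentralized Minimax Optimization}
Local updates are combined with tracking in \cite{source,kgt}. The variance-reduced methods \cite{dream,dgda,dama} need only $O(\epsilon^{-3})$ samples, but they assume mean-square smooth stochastic gradients, which neither \cite{source} nor we assume. Among them, DREAM~\cite{dream} takes $\tilde O(\kappa^2\epsilon^{-2})$ rounds, and its authors ask for a better dependence on $\kappa$. With exact gradients, Xu's D-GDMax~\cite{xu} takes $O(\kappa\epsilon^{-2})$ rounds. It introduces a multiplier for the consensus constraint on the max variable, an idea we build on. One can also simulate a centralized method by averaging accurately at every step. Without noise this already gives the factor $\sqrt\kappa$, but it pays logarithms for the averaging on top of those of the simulated method, and it gains nothing from small $\delta$.

\subsection{Distributed/Federated Minimax Learning}
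With a server, the methods of \cite{sagda,sharma} take $O(\kappa^2\epsilon^{-2})$ rounds. The tight results under Hessian similarity that we know of concern convex-concave problems \cite{bez,svogs}. Table~\ref{tab} collects the closest rates.

\begin{table}[t]
\centering
\caption{Leading terms for NC-SC problems, with $\ell,\sigma$ and the initial gap fixed. Here $\psi=\min\{\delta/\mu,\sqrt{\delta/\mu}\}$. The separation $R$ of Theorem~\ref{thm:lower} is of order $D$ and $p^{-1/2}$ on rings.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}\hline
Name & SFO per node & Comm.\ rounds & Comment\\\hline
SAGDA, Fed-Norm-SGDA \cite{sagda,sharma} & $O(\kappa^4/(n\epsilon^4))$ & $O(\kappa^2/\epsilon^2)$ & server\\
DREAM \cite{dream} & $O(\kappa^3/(n\epsilon^3))$ & $\tilde O(\kappa^2/(\sqrt p\,\epsilon^2))$ & mean-square smooth oracle\\
D-GDMax \cite{xu} & exact gradients & $O(\kappa/\epsilon^2)$ & dependence on $p$ omitted\\
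Dec-FedTrack \cite{source} & $O(\kappa^5/(np^3\epsilon^4)+\kappa^3/(p^2\epsilon^4))$ & $O(\kappa^3/(p^2\epsilon^2))$ & gossip\\\hline
Theorem~\ref{thm:gossip}, $m=1$ & $O(\kappa/\epsilon^4)$ & $O(\sqrt\kappa/(\sqrt p\,\epsilon^2))$ & gossip\\
Theorem~\ref{thm:gossip}, $m=n$ & $O(\kappa/(n\epsilon^4))$ & $O(\sqrt\kappa\log n/(\sqrt p\,\epsilon^2))$ & gossip\\
Theorem~\ref{thm:local} & $\tilde O(\kappa/(n\epsilon^4))$ on average & $O(D\psi/\epsilon^2)$ & spanning tree\\
Lower bounds & $\Omega(\kappa/(n\epsilon^4))$ \cite{zwy} & $\Omega(R\psi/\epsilon^2)$ (Theorem~\ref{thm:lower}) & zero-respecting\\\hline
\end{tabular}}
\end{table}

\section{Problem Setup}
There are $n\ge2$ nodes on a connected undirected graph of diameter $D$. Node $i$ can sample gradients of $f_i(\x,\y)=\E F_i(\x,\y;\xi)$, and the common goal is
\[
\min_{\x\in\mathbb R^d}\max_{\y\in\mathbb R^q}f(\x,\y),\qquad f=\frac1n\sum_{i=1}^nf_i .
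\]
In one \emph{round}, each node may send $O(1)$ vectors of $\mathbb R^{d+q}$ to its neighbors. The nodes share a starting point $(\x^0,\y^0)$, the problem constants, and a random seed.

\subsection{Motivating example: Universal perturbations}
Let $\x$ be a model and $\y$ a perturbation added to every input. Let $f_i$ be the expected loss on the perturbed data of node $i$, minus a quadratic penalty on $\y$. If the loss of each sample is $\ell_0$-smooth, a large enough penalty makes $f_i$ strongly concave in $\y$. If, in addition, each local distribution is within total variation distance $t$ of their mixture, then $f_i-f$ is $2t\ell_0$-smooth. Nodes with similar data therefore have small heterogeneity in the sense used below.

\subsection{Convergence measure}
Let $\Phi(\x)=\max_\y f(\x,\y)$. We call outputs $\x_1,\dots,\x_n$ with mean $\bar\x$ \emph{$\epsilon$-stationary} if
\[
\E\|\nabla\Phi(\bar\x)\|^2\le\epsilon^2\qquad\text{and}\qquad\frac1n\sum_i\E\|\nabla\Phi(\x_i)\|^2\le\epsilon^2 .
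\]
The first condition is the one used in \cite{source}.

\subsection{Notation}
Column $i$ of a matrix $\X=[\x_1,\dots,\x_n]$ is stored at node $i$, and $\bar\x$ is the mean column. We put $\J=\frac1n\one\one^\top$. Such matrices carry the \emph{normalized} inner product $\langle\X,\X'\rangle=\frac1n\sum_i\x_i^\top\x_i'$, and norms and gradients refer to it. The spectral norm is $\|\cdot\|_2$. For a pair $\w=(\ba,\bb)$ of min and max variables, we write
\[
\|\w\|^2=\|\ba\|^2+\|\bb\|^2,\qquad\|\w\|_*^2=\ell\|\ba\|^2+\mu\|\bb\|^2\ \ge\ \mu\|\w\|^2 .
\]
The \emph{saddle operator} of a function $\cL(\ba,\bb)$ is $(\nabla_\ba\cL,-\nabla_\bb\cL)$. In theorems and proofs, $O(\cdot)$ hides absolute constants only. We have not tried to make them small.

\section{Proposed Algorithm}\label{sec:alg}
Dec-AccProx (Algorithm~\ref{alg}) solves a sequence of convex-concave subproblems $\cL_\Z(\ba,\bb)$, indexed by a proximal center $\Z$. One \emph{stage} reduces the error on the current subproblem by a constant factor, after which the center moves. The two versions differ in the subproblem, in a parameter $\lambda\in[\mu,\ell]$, and in how gradients are obtained. The constants $\Delta$ and $\Lambda$ are defined in Section~\ref{sec:conv}.

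\begin{algorithm}[t]
\caption{Dec-AccProx}\label{alg}
\textbf{Initialize:} $\w$ with all columns of $\X,\Y$ equal to $\x^0,\y^0$ and $\bU,\bV$ zero; $\Z^{(0)}=\X$; $S=\lceil48\ell\Delta/\epsilon^2\rceil$; $\nu=\Delta/S$.
\begin{algorithmic}[1]
\State Repeat $1+\lceil\Lambda\rceil$ times: $\w\gets\textsc{Stage}(\Z^{(0)},\w,\Delta)$. Set $\w^{(0)}=\w$.\Comment{warm-up}
\For{$t=0,\dots,S-1$}
\State $\w^{(t+1)}=\textsc{Stage}(\Z^{(t)},\w^{(t)},\nu)$\label{ln:main}
\State $\Z^{(t+1)}=$ the $\X$ block of $\w^{(t+1)}$
\EndFor
\State Draw $t^\star$ uniformly from $\{0,\dots,S-1\}$ and set $\w=\w^{(t^\star+1)}$.
\State For $j=1,\dots,\lceil2\log_2\kappa\rceil$: $\w\gets\textsc{Stage}(\Z^{(t^\star)},\w,2^{-j}\nu)$.\Comment{refinement}
\State Output the $\X$ block of $\w$.
\Procedure{Stage}{$\Z,(\ba_0,\bb_0),\nu'$}
\State $N=\lceil2600\sqrt{\lambda/\mu}\rceil$, \ $\tau^2=\lambda\nu'/(2268N)$, \ $\bv_0=\bb_0$
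\For{$k=1,\dots,N$}
\State $\bu_k=\frac{k-1}{k+1}\bb_{k-1}+\frac2{k+1}\bv_{k-1}$; \ $G_k=$ saddle operator of $\cL_\Z(\ba,\bb)-\frac\lambda2\|\bb-\bu_k\|^2$
\State $\w_k=(\ba_k,\bb_k)=\textsc{Solve}(G_k,(\ba_{k-1},\bu_k),\lambda,\tau)$\label{ln:solve}
\State $\bv_k=\bv_{k-1}+\frac k{2\lambda}\tilde\bg_k$, with $\tilde\bg_k$ a fresh estimate of $\nabla_\bb\cL_\Z(\w_k)$
\EndFor
\State\Return $\w_N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{The inner solver.}
$\textsc{Solve}(G,\w_0,\lambda,\tau)$ uses unbiased estimates of an operator $G$ with variance at most $\bar\sigma^2$. Put
\[
L=26\ell,\quad\theta=10^{-6},\quad I=1+\lceil\log_2(L/\lambda)\rceil,\quad\lambda_j=2^j\lambda,\quad
\gamma=\min\Big\{\frac{\lambda^2}{9L^2},\frac{\tau^2}{128I^2\bar\sigma^2}\Big\},
\]
and $G^0=G$. For $j=0,\dots,I-1$, start from $\w_j$ and take $\lceil\gamma^{-1}\ln(128/\theta)\rceil$ steps $\w\gets\w-(\gamma/\lambda_j)\tilde G^j(\w)$, where $\tilde G^j$ is a fresh estimate of $G^j$. Call the result $\w_{j+1}$ and set $G^{j+1}(\w)=G^j(\w)+\lambda_j(\w-\w_{j+1})$. Return $\w_I$.

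\medskip\noindent\textbf{Gossip version.}
Fix $m\in[1,n]$ and let $\lambda=\ell$. Let $\M$ be the polynomial in the mixing weights given by Proposition~\ref{prop:cheb}, so that
\begin{equation}\label{eq:M}
\M=\M^\top,\qquad\M\one=\one,\qquad\|\M-\J\|_2\le\frac1{2\sqrt m},
\end{equation}
and let $\A=\I-\M$. The variables are $\ba=(\X,\bV)$ and $\bb=(\Y,\bU)$, where $\bU\in\mathbb R^{d\times n}$ and $\bV\in\mathbb R^{q\times n}$ range over matrices with mean column zero. Define
\begin{align}
g(\X,\Y)&=\frac1n\sum_if_i\big((\X\M)_i,(\Y\M)_i\big)-\frac\mu2\big(\|\Y\|^2-\|\Y\M\|^2\big),\nonumber\\
\cL_\Z(\ba,\bb)&=g(\X,\Y+\bV\A)+\ell\|\X-\Z\|^2+\ell\langle\bU,\X\A\rangle+3\ell\langle\bV\A,\Y+\bV\A\rangle.\label{eq:lift}
\end{align}
The multipliers $\bU,\bV$ enforce consensus and take over the role of gradient tracking. An ordinary Lagrangian would be linear in $\bV$. Writing the max variable as $\Y+\bV\A$ makes it strongly convex in $\bV$, and this is why gossip of constant accuracy suffices. With $\nabla g$ evaluated at $(\X,\Y+\bV\A)$,
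\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_\X\cL_\Z&=\nabla_\X g+2\ell(\X-\Z)+\ell\bU\A,&\nabla_\bU\cL_\Z&=\ell\X\A,\\
\nabla_\Y\cL_\Z&=\nabla_\Y g+3\ell\bV\A,&\nabla_\bV\cL_\Z&=(\nabla_\Y\cL_\Z)\A+3\ell(\Y+\bV\A)\A.
\end{aligned}
\end{equation}
One evaluation takes $O(1)$ products with $\M$ and one local gradient per node. Each node estimates its gradient from $K=1+\lfloor5\sigma^2/(m\tau^2)\rfloor$ samples, and \textsc{Solve} is run with $\bar\sigma=\tau$.

\medskip\noindent\textbf{Local version.}
Let $\delta\le2\ell$ be as in Definition~\ref{def:het}. We first replace $\ell$ by $18\ell$, which affects only constants, and then set $\lambda=\max\{9\delta,\mu\}\le\ell$. Node~1 holds the iterates. There are no multipliers, the blocks $\ba=\X=\x$, $\bb=\Y=\y$ and $\Z=\z$ are single columns, and
\[
\cL_\z(\x,\y)=f(\x,\y)+\ell\|\x-\z\|^2 .
\]
A breadth-first tree rooted at node~1 is built once by flooding. Node~1 can then broadcast a point and collect the mean of the nodes' minibatch gradients in $2D$ rounds, with $1+\lfloor2\sigma^2/(n\tau^2)\rfloor$ samples per node. This is how $\tilde\bg_k$ is computed. To \emph{refresh at $\w'$}, node~1 collects such an estimate of $\nabla f(\w')$ and subtracts an independent estimate of $\nabla f_1(\w')$ based on $1+\lfloor2\sigma^2/\tau^2\rfloor$ samples. The resulting correction $\mathbf c$ satisfies
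\begin{equation}\label{eq:c}
\E\|\mathbf c-\nabla(f-f_1)(\w')\|^2\le\tau^2 .
\end{equation}
In Line~\ref{ln:solve}, node~1 refreshes at $(\ba_{k-1},\bu_k)$ and runs \textsc{Solve} with $f$ replaced by the \emph{model} $f_1+\langle\mathbf c,\cdot\rangle$ and with $\bar\sigma=\sigma$. These steps are local updates and need no communication. The final output is broadcast.

If $\delta\le10^{-3}\mu$, one correction can serve many stages, and Line~\ref{ln:main} is replaced by a \emph{lazy stage}. Let $H=\lfloor10^{-3}\mu/\delta\rfloor$, with $H=S$ if $\delta=0$, and let $\tau^2=\mu\nu/6$. Node~1 refreshes at $\w^{(t)}$ only when $H$ divides $t$. It then sets $\w^{(t+1)}=\textsc{Solve}(G',\w^{(t)},\mu,\tau)$, where $G'$ is the saddle operator of $\cL_{\Z^{(t)}}$ with $f$ replaced by the current model.

\section{Convergence Analysis}\label{sec:conv}
We begin with two definitions and then list the assumptions, which are those of \cite{source}.

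\begin{Definition}
A function is $L$-smooth if its gradient is $L$-Lipschitz. An operator $G$ is $\lambda$-strongly monotone if $\langle G(\w)-G(\w'),\w-\w'\rangle\ge\lambda\|\w-\w'\|^2$ for all $\w,\w'$.
\end{Definition}
\begin{Definition}\label{def:het}
The problem has heterogeneity $\delta$ if every $f_i-f$ is $\delta$-smooth.
\end{Definition}
\begin{Assumption}\label{as:W}
The mixing matrix $\W$ is doubly stochastic, and $W_{ij}=0$ for distinct non-adjacent $i,j$. For some $p\in(0,1]$ and all $\X$, $\|\X\W-\X\J\|^2\le(1-p)\|\X-\X\J\|^2$.
\end{Assumption}
\begin{Assumption}\label{as:f}
Each $f_i$ is $\ell$-smooth in $(\x,\y)$ and $\mu$-strongly concave in $\y$. We write $\kappa=\ell/\mu$.
\end{Assumption}
\begin{Assumption}\label{as:o}
Each SFO call at node $i$ uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.
\end{Assumption}
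\begin{Assumption}\label{as:lb}
$\Phi(\x^0)-\inf\Phi\le\Delta<\infty$.
\end{Assumption}

Assumption~\ref{as:f} implies heterogeneity $2\ell$, so Definition~\ref{def:het} is not a restriction. Let $\zeta^2$ be an upper bound on $\frac1n\sum_i\|\nabla f_i(\x^0,\y^0)\|^2$, and put
\[
\Lambda=\log_2\Big(2\kappa+\frac{\zeta^2}{\mu\Delta}\Big),\qquad
\mathcal Q=\frac{\kappa\sigma^2}{\epsilon^2}\Big(\frac{\ell\Delta}{\epsilon^2}+\kappa^2+\Lambda\Big),\qquad
\psi=\min\Big\{\frac\delta\mu,\sqrt{\frac\delta\mu}\Big\}.
\]
The logarithm $\Lambda$ does not depend on $\epsilon$ and enters only lower-order terms.

\begin{Theorem}\label{thm:gossip}
Let Assumptions~\ref{as:W}--\ref{as:lb} hold, $0<\epsilon^2\le\ell\Delta$ and $m\in[1,n]$. The gossip version returns $\epsilon$-stationary outputs after
\[
T=O\Big(\frac{\sqrt\kappa\,\log(2m)}{\sqrt p}\Big(\frac{\ell\Delta}{\epsilon^2}+\Lambda\Big)\Big)
\]
rounds, and each node makes $O\big(\mathcal Q/m+\sqrt\kappa(\ell\Delta/\epsilon^2+\Lambda)\big)$ SFO calls.
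\end{Theorem}

\begin{Theorem}\label{thm:local}
Let Assumptions~\ref{as:f}--\ref{as:lb} hold with heterogeneity $\delta\in[0,2\ell]$, and let $0<\epsilon^2\le\ell\Delta$. The local version returns $\epsilon$-stationary outputs after
\[
T=O(D\mathcal N)\ \text{rounds},\qquad\text{where}\quad\mathcal N=\psi\,\frac{\ell\Delta}{\epsilon^2}+(1+\psi)\Lambda .
\]
The number of SFO calls, averaged over the nodes, is
$O\big(\mathcal N+n^{-1}\log^3(2\kappa)\,[\mathcal Q+\kappa^2(\ell\Delta/\epsilon^2+\Lambda)]\big)$.
\end{Theorem}

The lower bound concerns the following standard class. It covers the iterations of Dec-FedTrack and both versions of Dec-AccProx.

\begin{Definition}
A method started at the origin is \emph{zero-respecting} if each node queries and outputs only points supported on its set of known coordinates. This set is initially empty. A query adds the support of the returned gradient, and a round adds the sets of the neighbors. The number of queries between rounds is unrestricted.
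\end{Definition}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge6$, $0<\delta\le2\ell$ and $0<\epsilon^2\le c\min\{1,\delta/\mu\}\ell\Delta$. Suppose the graph contains two sets of at least $n/4$ nodes each, at distance $R\ge1$ from one another. Then there is a problem satisfying Assumptions~\ref{as:f}--\ref{as:lb}, with heterogeneity $\delta$, $\sigma=0$ and $\zeta=O(\epsilon)$, on which every zero-respecting method needs
\[
T\ge c\,R\,\psi\,\frac{\ell\Delta}{\epsilon^2}
\]
rounds before any output, or the mean of the outputs, satisfies $\|\nabla\Phi\|\le\epsilon$. For every $p\in(0,1]$, some network satisfying Assumption~\ref{as:W} has $R\ge\frac12\max\{D,p^{-1/2}\}$.
\end{Theorem}

\begin{Remark}
For $m=1$, Theorem~\ref{thm:gossip} improves the leading terms in \eqref{eq:source} by a factor $\kappa^{5/2}p^{-3/2}$ in rounds and at least $\kappa^2p^{-2}$ in samples. By Theorem~\ref{thm:lower} with $\delta=2\ell$, its leading communication term is optimal jointly in $\kappa$, $p$ and $\ell\Delta/\epsilon^2$. The gossip version uses only minibatches between rounds, so local updates cannot lower the worst-case order of communication.
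\end{Remark}
\begin{Remark}
For $\kappa\ge8$ and $\epsilon^2/(\ell\Delta)$ below an absolute constant, zero-respecting methods on one machine need $\Omega(\kappa\ell\Delta\sigma^2/\epsilon^4)$ calls \cite[Theorem~4.1]{zwy}. Giving that instance to every node shows that the leading SFO term for $m=n$ is optimal. One may also take $\M=\J$, computed on a spanning tree, which replaces $\log(2m)/\sqrt p$ by $D$. On rings this makes both leading terms optimal at once.
\end{Remark}
\begin{Remark}
Theorems~\ref{thm:local} and~\ref{thm:lower} match whenever $R=\Omega(D)$, for instance on rings, paths, grids, stars and complete graphs. Up to the factor $D$, the complexity is $\kappa\delta\Delta/\epsilon^2$ for $\delta\le\mu$ and $\sqrt{\kappa\ell\delta}\,\Delta/\epsilon^2$ for $\delta\ge\mu$. In minimization, similarity replaces $\ell$ by $\delta$. The same substitution here would predict $\sqrt{\delta/\mu}\,\delta\Delta/\epsilon^2$ for $\delta\ge\mu$, which is too small by the factor $\ell/\delta$.
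\end{Remark}

\subsection{Proof Sketch}
We state the steps here and prove them in the Appendix. Two known facts come first.

\begin{Proposition}[\cite{gda}]\label{prop:phi}
Under Assumption~\ref{as:f}, $\Phi$ is $2\kappa\ell$-smooth and $\nabla\Phi(\x)=\nabla_\x f(\x,\y^*(\x))$, where $\y^*(\x)=\arg\max_\y f(\x,\y)$.
\end{Proposition}
\begin{Proposition}[Chebyshev gossip, cf.~\cite{scaman}]\label{prop:cheb}
Under Assumption~\ref{as:W}, there is a matrix $\M$ satisfying \eqref{eq:M} such that a product with $\M$ takes $\lceil\ln(4\sqrt m)/\sqrt p\,\rceil$ rounds.
\end{Proposition}

The first lemma says that \eqref{eq:lift} behaves like a centralized subproblem, although it is only linear in $\bU$.

\begin{lemma}\label{lem:geo}
In both versions the following hold.
\begin{enumerate}
\item[(i)] $\cL_\Z$ is $25\ell$-smooth and $\ell$-strongly convex in $\ba$, and $\cL_\Z+\frac\mu2\|\Y\|^2$ is concave in $\bb$.
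\item[(ii)] $\cL_\Z$ has a unique stationary point $\hat\w=\hat\w(\Z)$. Every column of its block $\hat\X$ equals $\hat\x=\arg\min_\x\{\Phi(\x)+\ell\|\x-\bar\z\|^2\}$.
\item[(iii)] $\|\w-\hat\w\|_*^2\le324\,\mathcal E(\w)$, where $\mathcal E(\w)=\cL_\Z(\hat\w)-\cL_\Z(\w)+\|\nabla_\ba\cL_\Z(\w)\|^2/\ell$.
\item[(iv)] $\|\w-\hat\w\|_*\le55\|\nabla\cL_\Z(\w)\|/\sqrt\mu$. In the local version, $55$ can be replaced by $1$.
\item[(v)] $\|\hat\w(\Z)-\hat\w(\Z')\|_*^2\le432\,\ell\|\Z-\Z'\|^2$.
\end{enumerate}
\end{lemma}

The next three lemmas analyze one stage. In them, expectations are conditional on the inputs of the procedure.

\begin{lemma}\label{lem:solve}
If $G$ is $\lambda$-strongly monotone and $L$-Lipschitz, then $\textsc{Solve}(G,\w_0,\lambda,\tau)$ uses $O(IL^2/\lambda^2+I^3\bar\sigma^2/\tau^2)$ estimates and returns $\w$ with
$\E\|G(\w)\|^2\le\theta\lambda^2\E\|\w-\w_0\|^2+\tau^2$.
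\end{lemma}

\begin{lemma}\label{lem:acc}
Suppose that each $\tilde\bg_k$ is conditionally unbiased with variance at most $\tau^2$, and that
\begin{equation}\label{eq:crit}
\E\|G_k(\w_k)\|^2\le\frac{\lambda^2}{12}\E\|\w_k-(\ba_{k-1},\bu_k)\|^2+6\tau^2\qquad(1\le k\le N).
\end{equation}
Then, with $\alpha=10^{-4}$, the output of $\textsc{Stage}(\Z,\w_0,\nu')$ satisfies
\begin{equation}\label{eq:contract}
\E\|\w_N-\hat\w(\Z)\|_*^2\le\alpha\|\w_0-\hat\w(\Z)\|_*^2+\nu'.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cost}
Both versions satisfy the hypotheses of Lemma~\ref{lem:acc}. A gossip stage takes $O(\sqrt\kappa)$ products with $\M$ and $O(\sqrt\kappa+\sigma^2/(m\mu\nu'))$ calls per node. A local stage takes $O(D(1+\psi))$ rounds and $O\big(n(1+\psi)+\log^3(2\kappa)[\kappa^2+\sigma^2/(\mu\nu')]\big)$ calls in total.
\end{lemma}

For the main loop, write $\hat\w^{(t)}=\hat\w(\Z^{(t)})$. We track the error before a stage, the error after it, and the length of the exact proximal step:
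\[
s_t=\E\|\w^{(t)}-\hat\w^{(t)}\|_*^2,\qquad e_t=\E\|\w^{(t+1)}-\hat\w^{(t)}\|_*^2,\qquad\pi_t=\ell\,\E\|\hat\X^{(t)}-\Z^{(t)}\|^2 .
\]
Sums over $t$ run from $0$ to $S-1$. Since $S\nu=\Delta$, inequality \eqref{eq:contract} implies
\begin{equation}\label{eq:sum}
\sum_te_t\le\alpha\sum_t(s_t+e_t)+\Delta .
\end{equation}

\begin{lemma}\label{lem:lazy}
Inequality \eqref{eq:sum} also holds when lazy stages are used.
\end{lemma}
\begin{lemma}\label{lem:outer}
If \eqref{eq:sum} holds and $s_0\le2\Delta$, then $\sum_te_t\le2\Delta$ and $\sum_t\pi_t\le3\Delta$.
\end{lemma}

The warm-up secures $s_0\le2\Delta$. By Lemma~\ref{lem:outer}, the exact proximal point of a random center is nearly stationary, and the refinement approximates it closely enough to inherit this property. Adding up the costs of the stages gives Theorems~\ref{thm:gossip} and~\ref{thm:local}.

For Theorem~\ref{thm:lower} we place all the heterogeneity in terms that involve only $\y$. The min variable can then be rescaled until the smoothness budget $\ell$ is used up. This enlarges $\nabla\Phi$ and leaves $\delta$ unchanged.

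\section{Conclusion}
For zero-respecting methods and small $\epsilon$, the worst-case communication complexity of decentralized NC-SC optimization is $\Theta(\sqrt{\kappa/p}\,\ell\Delta/\epsilon^2)$. On networks such as rings and stars, local updates replace $\sqrt\kappa$ by $\min\{\delta/\mu,\sqrt{\delta/\mu}\}$ and can do no better. Some questions remain. We do not know whether the factor $\log(2m)$ in Theorem~\ref{thm:gossip} is necessary. The lower-order term $\kappa^3\sigma^2/\epsilon^2$ in $\mathcal Q$ exceeds the single-machine lower bound of \cite{wu} by a factor $\kappa$, which matters only when $\epsilon^2>\ell\Delta/\kappa^2$. The local version concentrates its work on one node, so its sample bound measures total work and not parallel time. Our results are theoretical, and we report no experiments.

\appendix
\section{Appendix}
\subsection{Proof of Intermediate Lemmas}
All iterates have finite second moments, because the updates are Lipschitz and the noise has finite variance.

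\pf{Proposition~\ref{prop:cheb}}
If $p=1$, take $\M=\W=\J$. Otherwise let $\beta=\sqrt{1-p}$ and $\W_s=(\W+\W^\top)/2$. This matrix is supported on the graph, and Assumption~\ref{as:W} gives $\|\W_s-\J\|_2\le\|\W-\J\|_2\le\beta$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil\ln(4\sqrt m)/\sqrt p\,\rceil$, and put $\M=\mathsf T_k(\W_s/\beta)/\mathsf T_k(1/\beta)$. Then \eqref{eq:M} follows from $|\mathsf T_k|\le1$ on $[-1,1]$ and
$\mathsf T_k(1/\beta)=\cosh(k\operatorname{artanh}\sqrt p)\ge e^{k\sqrt p}/2\ge2\sqrt m$.\done

\pf{Lemma~\ref{lem:geo}}
We treat the gossip version. For the local version, delete $\bU,\bV$ and read $g=f$. We have $\A\one=0$ and $\|\A\|_2\le3/2$. On matrices with mean column zero, multiplication by $\A$ is a bijection with $\|\bU\A\|\ge\|\bU\|/2$.

(i) The function $g$ is the composition of the nonexpansive linear map $(\X,\Y)\mapsto(\X\M,\Y\M,\Y(\I-\M^2)^{1/2})$ with the $\ell$-smooth function $(\X',\Y',\Y'')\mapsto\frac1n\sum_if_i(\x'_i,\y'_i)-\frac\mu2\|\Y''\|^2$. Hence $g$ is $\ell$-smooth. The four terms of \eqref{eq:lift} have smoothness constants at most $\frac{13}4\ell$, $2\ell$, $\frac32\ell$ and $18\ell$, whose sum is below $25\ell$.

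Each $f_i+\frac\mu2\|\y\|^2$ is concave in $\y$, so $g+\frac\mu2\|\Y\|^2$ is concave in $\Y$. This gives the concavity claim. For fixed $\bb$, the function $g(\X,\Y+\bV\A)+\frac\ell2(\|\X\|^2+\|\bV\A\|^2)$ is convex in $\ba$. Subtracting it from $\cL_\Z$ leaves $\frac\ell2\|\X\|^2+\frac{5\ell}2\|\bV\A\|^2$ plus an affine function, which is $\ell$-strongly convex. It follows that the saddle operator $G$ of $\cL_\Z$ satisfies
\begin{equation}\label{eq:mono}
\langle G(\w)-G(\w'),\w-\w'\rangle\ge\ell\|\ba-\ba'\|^2+\mu\|\Y-\Y'\|^2 .
\end{equation}

(ii) The function $\Phi+\ell\|\cdot-\bar\z\|^2$ is a maximum of $\ell$-strongly convex functions, so $\hat\x$ is well defined. With $\hat\y=\y^*(\hat\x)$ we have $\nabla_\y f(\hat\x,\hat\y)=0$ and
\begin{equation}\label{eq:prox}
\nabla_\x f(\hat\x,\hat\y)=\nabla\Phi(\hat\x)=2\ell(\bar\z-\hat\x).
\end{equation}
Put $\hat\X=\hat\x\one^\top$. At $(\hat\X,\hat\y\one^\top)$ the gradient of $g$ is $[\nabla f_1(\hat\x,\hat\y),\dots,\nabla f_n(\hat\x,\hat\y)]\M$, whose mean column is $\nabla f(\hat\x,\hat\y)$. So $\nabla_\X g+2\ell(\hat\X-\Z)$ and $\nabla_\Y g$ have mean zero there, and we can solve
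\[
\ell\hat\bU\A=-\nabla_\X g-2\ell(\hat\X-\Z),\qquad3\ell\hat\bV\A=-\nabla_\Y g .
\]
With $\hat\Y=\hat\y\one^\top-\hat\bV\A$, all four gradients in \eqref{eq:grad} vanish. Uniqueness will follow from (iv).

For the remaining parts, put $\br=\nabla_\ba\cL_\Z(\w)$ and $\Theta=\ell\|\ba-\hat\ba\|^2+\mu\|\Y-\hat\Y\|^2$. Subtracting the formulas for $\nabla_\X\cL_\Z$ at $\w$ and at $\hat\w$ gives
\[
\tfrac12\|\bU-\hat\bU\|\le\|\br\|/\ell+3\|\X-\hat\X\|+\tfrac32\|\bV-\hat\bV\|+\|\Y-\hat\Y\| .
\]
By Cauchy--Schwarz and $\mu\le\ell$, we get $\mu\|\bU-\hat\bU\|^2\le53(\Theta+\|\br\|^2/\ell)$. Therefore
\begin{equation}\label{eq:key}
\|\w-\hat\w\|_*^2\le54\big(\Theta+\|\br\|^2/\ell\big).
\end{equation}

(iii) By (i) and Young's inequality,
\[
\cL_\Z(\hat\w)-\frac\mu2\|\Y-\hat\Y\|^2\ge\cL_\Z(\hat\ba,\bb)\ge\cL_\Z(\w)-\frac3{4\ell}\|\br\|^2+\frac\ell6\|\ba-\hat\ba\|^2 .
\]
So $\mathcal E(\w)\ge\frac16(\Theta+\|\br\|^2/\ell)$, and \eqref{eq:key} applies.

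(iv) Let $s=\|\w-\hat\w\|_*$ and $t=\|\nabla\cL_\Z(\w)\|/\sqrt\mu$. By \eqref{eq:mono}, $\Theta\le ts$. Then \eqref{eq:key} gives $s^2\le54(ts+t^2)$, so $s\le55t$. In the local version $\Theta=s^2$, so $s\le t$.

(v) Take $\w=\hat\w(\Z')$. The only nonzero block of $\nabla\cL_\Z(\w)$ is $\nabla_\X\cL_\Z(\w)=2\ell(\Z'-\Z)$. By \eqref{eq:mono}, $\Theta\le2\sqrt{\ell\Theta}\,\|\Z-\Z'\|$. Thus both $\Theta$ and $\|\br\|^2/\ell$ are at most $4\ell\|\Z-\Z'\|^2$, and \eqref{eq:key} applies.\done

\pf{Lemma~\ref{lem:solve}}
For $j\le I-1$ we have $\lambda_j\le2L$, so $G^j$ is $\lambda_j$-strongly monotone and $3L$-Lipschitz. Let $\w_j^\circ$ be its zero. Put $\varepsilon_0=\|\w_0-\w_0^\circ\|$ and $\varepsilon_j=\|\w_j-\w_{j-1}^\circ\|$ for $1\le j\le I$. For $1\le j\le I-1$ we have $G^{j-1}(\w_j^\circ)=\lambda_{j-1}(\w_j-\w_j^\circ)$. Monotonicity gives $\langle\w_j-\w_j^\circ,\w_j^\circ-\w_{j-1}^\circ\rangle\ge0$, hence
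\begin{equation}\label{eq:res}
\|\w_j-\w_j^\circ\|\le\varepsilon_j,\qquad\|\w_j^\circ-\w_{j-1}^\circ\|\le\varepsilon_j .
\end{equation}
Since $G(\w_{I-1}^\circ)=\sum_{j=1}^{I-1}\lambda_{j-1}(\w_j-\w_{I-1}^\circ)$ and $L\le\lambda_I$,
\begin{equation}\label{eq:Gsum}
\|G(\w_I)\|\le L\varepsilon_I+\sum_{j=1}^{I-1}\lambda_{j-1}\sum_{i=j}^{I-1}\varepsilon_i\le\sum_{i=1}^I\lambda_i\varepsilon_i .
\end{equation}
One step at level $j$ multiplies the mean squared distance to $\w_j^\circ$ by at most $1-2\gamma+9L^2\gamma^2/\lambda_j^2\le1-\gamma$, and adds at most $\gamma^2\bar\sigma^2/\lambda_j^2$. With \eqref{eq:res}, this gives $\E\varepsilon_{j+1}^2\le\frac\theta{128}\E\varepsilon_j^2+\gamma\bar\sigma^2/\lambda_j^2$.

Let $u_j=\lambda_j(\E\varepsilon_j^2)^{1/2}$ and $\rho=\sqrt{\theta/32}\le1/4$. Then $u_{j+1}\le\rho u_j+2\sqrt\gamma\,\bar\sigma$. By \eqref{eq:Gsum} and Minkowski's inequality,
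\[
\Gamma:=(\E\|G(\w_I)\|^2)^{1/2}\le\sum_{j=1}^Iu_j\le2\rho u_0+4I\sqrt\gamma\,\bar\sigma .
\]
Strong monotonicity gives $\lambda\|\w_I-\w_0^\circ\|\le\|G(\w_I)\|$, so $u_0\le\lambda(\E\|\w_I-\w_0\|^2)^{1/2}+\Gamma$. Substituting and using $2\rho\le1/2$, we obtain $\Gamma\le4\rho\lambda(\E\|\w_I-\w_0\|^2)^{1/2}+8I\sqrt\gamma\,\bar\sigma$. Squaring proves the bound. The number of steps is $O(I/\gamma)$.\done

\pf{Lemma~\ref{lem:acc}}
Write $\cL=\cL_\Z$, $\omega_k=k(k+1)/2$, $\br_k=\nabla_\ba\cL(\w_k)$, $\bg_k=\nabla_\bb\cL(\w_k)$ and $\mathbf q_k=\bg_k-\lambda(\bb_k-\bu_k)$. Then $G_k(\w_k)=(\br_k,-\mathbf q_k)$ and $\omega_k\bu_k=\omega_{k-1}\bb_{k-1}+k\bv_{k-1}$. Concavity of $\cL(\ba_k,\cdot)$, used at $\bb_{k-1}$ and $\hat\bb$ with weights $\omega_{k-1}$ and $k$, gives
\[
\omega_k\cL(\w_k)\ge\omega_{k-1}\cL(\ba_k,\bb_{k-1})+k\cL(\ba_k,\hat\bb)+\omega_k\langle\bg_k,\bb_k-\bu_k\rangle+k\langle\bg_k,\bv_{k-1}-\hat\bb\rangle .
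\]
We treat the four terms in turn. The first two bounds below use strong convexity in $\ba$. The last uses the update of $\bv_k$ and $k^2\le2\omega_k$.
\begin{align*}
\cL(\ba_k,\bb_{k-1})&\ge\cL(\w_{k-1})-\|\br_{k-1}\|^2/\ell+\tfrac\ell4\|\ba_k-\ba_{k-1}\|^2,\\
\cL(\ba_k,\hat\bb)&\ge\cL(\hat\w)+\tfrac\ell2\|\ba_k-\hat\ba\|^2,\\
\langle\bg_k,\bb_k-\bu_k\rangle&=\tfrac1{2\lambda}\big(\|\bg_k\|^2-\|\mathbf q_k\|^2\big)+\tfrac\lambda2\|\bb_k-\bu_k\|^2,\\
k\,\E\langle\bg_k,\bv_{k-1}-\hat\bb\rangle&\ge\lambda\E\|\bv_k-\hat\bb\|^2-\lambda\E\|\bv_{k-1}-\hat\bb\|^2-\tfrac{\omega_k}{2\lambda}\big(\E\|\bg_k\|^2+\tau^2\big).
\end{align*}
Define the Lyapunov function $\mathcal V_k=\E[\omega_k\mathcal E(\w_k)+\lambda\|\bv_k-\hat\bb\|^2]$. The terms in $\|\bg_k\|^2$ cancel, and $\|\br_k\|^2/\ell+\|\mathbf q_k\|^2/(2\lambda)\le\|G_k(\w_k)\|^2/\lambda$ because $\lambda\le\ell$. Hence
\begin{align*}
\mathcal V_k-\mathcal V_{k-1}&\le\E\Big[\frac{\omega_k}\lambda\|G_k(\w_k)\|^2-\frac{\omega_k\lambda}2\|\bb_k-\bu_k\|^2-\frac{\omega_{k-1}\ell}4\|\ba_k-\ba_{k-1}\|^2-\frac{k\ell}2\|\ba_k-\hat\ba\|^2\Big]+\frac{\omega_k\tau^2}{2\lambda}\\
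&\le\E\Big[\Big(\frac{\omega_k}{12}-\frac{\omega_{k-1}}4\Big)\ell\|\ba_k-\ba_{k-1}\|^2-\frac{k\ell}2\|\ba_k-\hat\ba\|^2\Big]+\frac{7\omega_k\tau^2}\lambda ,
\end{align*}
where the second step is \eqref{eq:crit}. For $k\ge2$ the last bracket is nonpositive, since $\omega_k\le3\omega_{k-1}$. For $k=1$ it is at most $\frac\ell6\|\ba_0-\hat\ba\|^2$. We sum over $k$ and use $\mathcal V_0=\lambda\|\bb_0-\hat\bb\|^2$, $\lambda\ge\mu$ and $\omega_N\ge N^2/2$ to get
\[
\E\,\mathcal E(\w_N)\le\frac{2\lambda}{\mu N^2}\|\w_0-\hat\w\|_*^2+\frac{7N\tau^2}\lambda .
\]
Lemma~\ref{lem:geo}(iii) finishes the proof, since $648/2600^2\le\alpha$ and $324\cdot7=2268$.\done

\pf{Lemma~\ref{lem:cost}}
\emph{Gossip version.} Let $\boldsymbol\Xi$ be the matrix of minibatch errors. Its columns are independent and centered, with variance at most $\sigma^2/K$. The error in $\nabla g$ is $\boldsymbol\Xi\M$, and
\[
\E\|\boldsymbol\Xi\M\|^2\le\frac{\sigma^2}K\cdot\frac{\operatorname{tr}\M^2}n\le\frac{\sigma^2}K\Big(\frac1n+\frac1{4m}\Big)\le\frac{5\sigma^2}{4mK}.
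\]
By \eqref{eq:grad}, the variance of the estimate of $\nabla\cL_\Z$ is at most $13/4$ times this, hence at most $\tau^2$. The $\bU$ and $\bV$ blocks of the estimate have mean column zero, so the iterates stay in their subspaces. By Lemma~\ref{lem:geo}(i) and \eqref{eq:mono}, $G_k$ is $\ell$-strongly monotone and $26\ell$-Lipschitz. Lemma~\ref{lem:solve} therefore gives \eqref{eq:crit} with $O(1)$ estimates. A stage uses $O(N)=O(\sqrt\kappa)$ estimates, and $NK=O(N+N^2\sigma^2/(m\ell\nu'))=O(\sqrt\kappa+\sigma^2/(m\mu\nu'))$.

\emph{Local version.} The estimate $\tilde\bg_k$ is unbiased with variance at most $\tau^2/2$. Let $G$ be the saddle operator of $f$ plus a known quadratic, and let $G'$ be the same operator with $f$ replaced by a model refreshed at $\w'$. Then $\|G(\w)-G'(\w)\|=\|\nabla(f-f_1)(\w)-\mathbf c\|$. By \eqref{eq:c} and Definition~\ref{def:het}, any random $\w$ satisfies
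\begin{equation}\label{eq:model}
\E\|G(\w)\|^2\le3\E\|G'(\w)\|^2+3\delta^2\E\|\w-\w'\|^2+3\tau^2 .
\end{equation}
In Line~\ref{ln:solve}, $G'$ is $\lambda$-strongly monotone and $3\ell$-Lipschitz, and \textsc{Solve} starts at $\w'=(\ba_{k-1},\bu_k)$. Apply Lemma~\ref{lem:solve} conditionally on $\mathbf c$. Then \eqref{eq:model} gives \eqref{eq:crit}, because $\delta\le\lambda/9$ and $3(\theta+1/81)\le1/12$.

Each of the $N$ iterations takes $O(D)$ rounds and $O(n+I\ell^2/\lambda^2+I^3\sigma^2/\tau^2)$ calls. The stated costs follow from $N=O(1+\psi)$, $I=O(\log2\kappa)$, $N\ell^2/\lambda^2=O(\kappa^2)$ and $N/\tau^2=O(1/(\mu\nu'))$.\done

\pf{Lemma~\ref{lem:lazy}}
Let $r(t)=H\lfloor t/H\rfloor$ be the time of the latest refresh. The model operator is $\mu$-strongly monotone and $3\ell$-Lipschitz. Lemma~\ref{lem:geo}(iv), inequality \eqref{eq:model} and Lemma~\ref{lem:solve} give
\[
e_t\le\frac1\mu\E\|\nabla\cL_{\Z^{(t)}}(\w^{(t+1)})\|^2\le3\theta\mu\,\E\|\w^{(t+1)}-\w^{(t)}\|^2+\frac{3\delta^2}\mu\E\|\w^{(t+1)}-\w^{(r(t))}\|^2+\nu .
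\]
By Cauchy--Schwarz, $\sum_t\|\w^{(t+1)}-\w^{(r(t))}\|^2\le H^2\sum_t\|\w^{(t+1)}-\w^{(t)}\|^2$. Moreover $\delta^2H^2\le\theta\mu^2$ and $\mu\E\|\w^{(t+1)}-\w^{(t)}\|^2\le2(s_t+e_t)$. Thus $\sum_te_t\le12\theta\sum_t(s_t+e_t)+S\nu$, and $12\theta\le\alpha$.\done

\pf{Lemma~\ref{lem:outer}}
Let $\Psi(\Z)=\min_\x\{\Phi(\x)+\ell\|\x\one^\top-\Z\|^2\}$. The quantity $\|\x\one^\top-\Z\|^2-\|\x-\bar\z\|^2$ does not depend on $\x$, so the minimizer is the point $\hat\x$ of Lemma~\ref{lem:geo}(ii). Testing the minimum for $\Z^{(t+1)}$ with $\hat\x^{(t)}$ gives
\[
\Psi(\Z^{(t+1)})\le\Psi(\Z^{(t)})-\ell\|\hat\X^{(t)}-\Z^{(t)}\|^2+\ell\|\hat\X^{(t)}-\Z^{(t+1)}\|^2 .
\]
The last term has expectation at most $e_t$. Since $\Psi(\Z^{(0)})\le\Phi(\x^0)$ and $\Psi\ge\inf\Phi$, telescoping yields
\begin{equation}\label{eq:pi}
\sum_t\pi_t\le\Delta+\sum_te_t .
\end{equation}
By Lemma~\ref{lem:geo}(v),
\[
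s_{t+1}\le2e_t+864\,\ell\,\E\|\Z^{(t+1)}-\Z^{(t)}\|^2\le2e_t+1728(\pi_t+e_t).
\]
With \eqref{eq:pi} and $s_0\le2\Delta$, this gives $\sum_ts_t\le1730\Delta+3458\sum_te_t$. Inserting it in \eqref{eq:sum}, we find $\sum_te_t\le1.173\Delta+0.346\sum_te_t$. So $\sum_te_t\le2\Delta$, and \eqref{eq:pi} gives the second claim.\done

\subsection{Proof of the Upper Bounds}
\pf{Theorems~\ref{thm:gossip} and~\ref{thm:local}}
\emph{Accuracy.} At the initial point, \eqref{eq:grad} gives $\|\nabla\cL_{\Z^{(0)}}\|^2\le\frac{13}4\zeta^2$. By Lemma~\ref{lem:geo}(iv), the initial squared error in $\|\cdot\|_*$ is at most $10^4\zeta^2/\mu$. Iterating \eqref{eq:contract} through the warm-up gives
\[
s_0\le\alpha^{\lceil\Lambda\rceil}\zeta^2/\mu+\Delta/(1-\alpha)\le2\Delta .
\]
So Lemma~\ref{lem:outer} applies, with or without lazy stages. Write $\hat\x=\hat\x^{(t^\star)}$ and note that $\nu\le\epsilon^2/(48\ell)$. By \eqref{eq:prox},
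\[
\E\|\nabla\Phi(\hat\x)\|^2\le\frac{4\ell}S\sum_t\pi_t\le12\ell\nu\le\frac{\epsilon^2}4 .
\]
The refinement starts with mean squared error $\frac1S\sum_te_t\le2\nu$. By \eqref{eq:contract} and induction, this error is at most $2^{1-j}\nu$ after $j$ stages, hence at most $2\nu/\kappa^2$ at the end. By Proposition~\ref{prop:phi}, the outputs satisfy
\[
\frac1n\sum_i\E\|\nabla\Phi(\x_i)-\nabla\Phi(\hat\x)\|^2\le4\kappa^2\ell^2\cdot\frac{2\nu}{\ell\kappa^2}\le\frac{\epsilon^2}6 .
\]
The same bound holds for $\bar\x$, because $\|\bar\x-\hat\x\|^2\le\frac1n\sum_i\|\x_i-\hat\x\|^2$. Since $2(\frac14+\frac16)<1$, the outputs are $\epsilon$-stationary.

\emph{Cost.} There are $S=O(\ell\Delta/\epsilon^2)$ main stages and $O(\Lambda)$ others. Both $1/\Delta$ and $1/\nu$ are $O(\ell/\epsilon^2)$, so the tolerances $\nu'$ of all stages satisfy
\[
\sum\frac{\sigma^2}{\mu\nu'}=O\Big(\frac{\sigma^2}\mu\Big(\frac\Lambda\Delta+\frac{S+\kappa^2}\nu\Big)\Big)=O(\mathcal Q).
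\]
Lemma~\ref{lem:cost} and Proposition~\ref{prop:cheb} now give Theorem~\ref{thm:gossip}. If $\delta>10^{-3}\mu$, then $1+\psi=O(\psi)$, and Lemma~\ref{lem:cost} gives Theorem~\ref{thm:local}.

If $\delta\le10^{-3}\mu$, the main loop makes $\lceil S/H\rceil=O(1+\psi\ell\Delta/\epsilon^2)$ refreshes. Each takes $O(D)$ rounds and $O(n+\sigma^2/(\mu\nu))$ calls. By Lemma~\ref{lem:solve}, each lazy stage makes a further $O(\log^3(2\kappa)[\kappa^2+\sigma^2/(\mu\nu)])$ calls without communicating. Adding the $O(\Lambda)$ ordinary stages gives Theorem~\ref{thm:local} in this case too.\done

\subsection{Proof of the Lower Bound}
We use the link function of Carmon et al.~\cite{carmon},
\[
\phi(u,v)=\Psi_0(-u)\Phi_0(-v)-\Psi_0(u)\Phi_0(v),\qquad\Phi_0(v)=\sqrt e\int_{-\infty}^ve^{-t^2/2}\,dt,
\]
where $\Psi_0(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$ and $\Psi_0(u)=0$ otherwise. The following properties can be read off from the formula.
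\begin{enumerate}
\item[(a)] $\phi$ and its first and second partial derivatives are bounded by an absolute constant $B_0\ge1$, and $\phi(u,v)=0$ for $|u|\le1/2$.
\item[(b)] $\partial_1\phi\le0$ everywhere, and $\partial_2\phi(u,v)<-1$ when $|u|\ge1$ and $|v|<1$.
\end{enumerate}

\pf{Theorem~\ref{thm:lower}}
We may assume $\delta\le\ell$, since this changes $\psi$ by a factor at most $\sqrt2$. Let $\mathcal S_1,\mathcal S_2$ be the two sets of nodes. To \emph{assign} a term of a function to $\mathcal S_a$ means that the nodes of $\mathcal S_a$ hold it with weight $n/|\mathcal S_a|\le4$ and no other node holds it. Unassigned terms are held by every node with weight one. The average over the nodes is then the original function.

\emph{The delay argument.} In both instances below, the coordinates are grouped into ordered positions. Each term involves one position or two consecutive ones, and in the latter case we call it a link. The gradient of a term vanishes when its arguments do, except for one term that involves only the first position. So positions become known in order, and position $k+1$ is first discovered by a node that holds the link $(k,k+1)$ and knows a coordinate of position $k$.

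Call $k$ a \emph{switch} if the links $(k-1,k)$ and $(k,k+1)$ are assigned to different sets. Until position $k+1$ is discovered, a node outside the set holding $(k-1,k)$ can learn its first coordinate of position $k$ only from a neighbor. Hence at least $R$ rounds pass between the discoveries of positions $k$ and $k+1$.

\emph{The first instance.} This is a version of the dual chain of \cite{zhang21,li21}. For $N\ge3$, define the symmetric matrix $\mathbf Q$ by $\y^\top\mathbf Q\y=\sum_{k<N}(y_k-y_{k+1})^2+N^{-2}\|\y\|^2$ on $\mathbb R^N$. Let $(\eta_1,\dots,\eta_N)$ be the first column of $\mathbf Q^{-1}$. Summing all rows of the defining linear system, and then only the rows after $k$, gives
\[
\sum_k\eta_k=N^2,\qquad\eta_k-\eta_{k+1}=N^{-2}\sum_{j>k}\eta_j .
\]
By backward induction the $\eta_k$ are positive and decreasing, with $\eta_k\le(1+1/N)\eta_{k+1}$. Therefore $\eta_N\le N\le\eta_1\le e\eta_N$. By symmetry $(\mathbf Q^{-1})_{NN}=\eta_1$, so the function
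\[
\chi(s,t;\y)=\frac N{\eta_N}\Big[\frac{sy_1-ty_N}{\sqrt N}-\frac12\y^\top\mathbf Q\y-\frac{\eta_1-\eta_N}{2N}(s^2+t^2)\Big]
\]
has bounded coefficients and satisfies $\max_\y\chi=\frac12(s-t)^2$. Let $\beta=4B_0^2$ and $s_0=t_0=1$. For $\x=(s_1,t_1,\dots,s_P,t_P)$ and $\y=(\y^1,\dots,\y^P)$, define
\[
\tilde f(\x,\y)=\sum_{j=1}^P\big[\phi(t_{j-1},s_j)+\beta\chi(s_j,t_j;\y^j)\big].
\]
Its primal function is $\tilde\Phi(\x)=\sum_j[\phi(t_{j-1},s_j)+\frac\beta2(s_j-t_j)^2]$, and $\tilde\Phi(0)-\inf\tilde\Phi\le2B_0P$.

We claim that $\|\nabla\tilde\Phi(\x)\|>1/4$ whenever $s_P=0$. Otherwise, the derivatives in the $t_j$ show that $|s_j-t_j|\le2B_0/\beta$ for all $j$. Let $j\ge1$ be the first index with $|s_j|<1$. By (a) and (b),
\[
(\partial_{s_j}+\partial_{t_j})\tilde\Phi\le\partial_2\phi(t_{j-1},s_j)\le\partial_2\phi(s_{j-1},s_j)+2B_0^2/\beta<-\tfrac12,
\]
which contradicts $\|\nabla\tilde\Phi\|\le1/4$.

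Order the coordinates as $s_1,y^1_1,\dots,y^1_N,t_1,s_2,\dots$, one per position. Assign the terms in $(y^j_k-y^j_{k+1})^2$ to $\mathcal S_1$ for odd $k$ and to $\mathcal S_2$ for even $k$. The resulting $\tilde f_i$ are $N^{-2}$-strongly concave in $\y$, and $\tilde f_i-\tilde f$ depends only on $\y$. There are $(N-2)(P-1)$ switches before $s_P$.

\emph{The second instance.} Let $\tilde h(\y)=\sum_{j=1}^P\phi(y_{j-1},y_j)$ with $y_0=1$. Applying (b) at the first $j$ with $|y_j|<1$ shows that $\|\nabla\tilde h(\y)\|>1$ whenever $y_P=0$. Define $\tilde h_i$ by assigning the terms with $j\ge2$ alternately to $\mathcal S_1$ and $\mathcal S_2$. There are $P-2$ switches.

In both instances, each coordinate occurs in boundedly many terms, all with bounded second derivatives. So there is an absolute constant $B\ge2B_0$ such that $\tilde f_i$, $\tilde f_i-\tilde f$, $\tilde h_i$ and $\tilde h_i-\tilde h$ are $B$-smooth for all $N$ and $P$. It remains to scale. For small $c$, the hypothesis on $\epsilon$ ensures $P\ge3$ in both cases below.

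\emph{Case $\delta\ge9B\mu$.} Put
\[
f_i(\x,\y)=\frac{\delta r^2}B\,\tilde f_i\Big(\sqrt{\frac\ell\delta}\,\frac\x r,\frac\y r\Big),\quad
r=\frac{4B\epsilon}{\sqrt{\ell\delta}},\quad N=\Big\lfloor\sqrt{\frac\delta{B\mu}}\Big\rfloor,\quad P=\Big\lfloor\frac{\ell\Delta}{16B^2\epsilon^2}\Big\rfloor .
\]
Each $f_i$ is $\ell$-smooth and strongly concave in $\y$ with modulus $\delta/(BN^2)\ge\mu$. Since $f_i-f$ depends only on $\y$, it is $\delta$-smooth. The primal gap is at most $\delta r^2P\le\Delta$. As long as $s_P=0$, we have $\|\nabla\Phi\|>r\sqrt{\ell\delta}/(4B)=\epsilon$. Hence
\[
T\ge R(N-2)(P-1)=\Omega\big(R\sqrt{\delta/\mu}\,\ell\Delta/\epsilon^2\big).
\]

\emph{Case $\delta<9B\mu$.} Here we use the quadratic lifting of \cite{zwy}. Let $\delta'=\min\{\delta,\mu\}$, and put
\[
f_i(\x,\y)=h_i(\y)-\mu\Big\|\y-\frac{\sqrt\kappa}2\x\Big\|^2,\quad h_i(\y)=\frac{\delta'r^2}B\tilde h_i\Big(\frac\y r\Big),\quad
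r=\frac{3B\epsilon}{\sqrt\kappa\,\delta'},\quad P=\Big\lfloor\frac{\kappa\delta'\Delta}{9B^2\epsilon^2}\Big\rfloor .
\]
Position $j$ consists of $x_j$ and $y_j$. Each $f_i$ is $\mu$-strongly concave in $\y$ and smooth with constant $3\mu+\ell/2\le\ell$. The heterogeneity is $\delta'\le\delta$. Let $h$ be the mean of the $h_i$. Since $\inf h\le\Phi\le\sup h$, the primal gap is at most $\delta'r^2P\le\Delta$. The maximizer $\y^*=\y^*(\x)$ satisfies $\nabla h(\y^*)=2\mu(\y^*-\frac{\sqrt\kappa}2\x)$. Consequently
\[
\nabla\Phi(\x)=\tfrac{\sqrt\kappa}2\nabla h(\y^*),\qquad\big\|\nabla h\big(\tfrac{\sqrt\kappa}2\x\big)\big\|\le\tfrac32\|\nabla h(\y^*)\| .
\]
As long as $x_P=0$, this gives $\|\nabla\Phi(\x)\|>\sqrt\kappa\,\delta'r/(3B)=\epsilon$. Hence $T\ge R(P-2)=\Omega(R\kappa\delta'\Delta/\epsilon^2)$, and in this case $\kappa\delta'\ge\ell\psi/(3\sqrt B)$.

In both cases only the first $\phi$ term contributes to $\nabla f_i(0,0)$, so we may take $\zeta=4B_0\epsilon$.

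\emph{The network.} If $p>1/4$, take two nodes and $\W=\J$, so that $R=D=1$. Otherwise let $k=\lfloor1/(2\sqrt p)\rfloor$ and take a ring of $n=4k$ nodes, with weight $1/2$ on the diagonal and $1/4$ on each edge. Then $\|\W-\J\|_2^2=\cos^4(\pi/n)\le1-4/n^2\le1-p$, so Assumption~\ref{as:W} holds. The diameter is $2k$, and two opposite arcs of $k$ nodes are at distance $R=k+1\ge\frac12\max\{D,p^{-1/2}\}$.\done

\end{document}
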